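# Risk Neutral Density Estimation from One Cross-Section of American Options

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives conditions under which American option prices at a single maturity identify the risk neutral density (RND). We work in the Bass model, where the terminal price is an unknown increasing function of a Brownian motion run on a known, possibly random, independent clock. We assume that the true distribution is at least as dispersed as a lognormal law and satisfies a mild tail condition that allows Pareto tails. We also assume that interest and dividends are small relative to the dispersion still to be resolved. Out-of-the-money American prices then identify the true distribution among all distributions with the same mean, with Lipschitz stability. Repeatedly removing the early exercise premium recovers it geometrically fast from any starting point. With noisy quotes on a fine and wide grid of strikes, the resulting estimator of a smooth RND attains the rate available for European quotes. For a stock without dividends and the standard clock, identification within the dispersed class holds at every interest rate.

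**Keywords:** Risk neutral density, American options, identification, de-Americanization, Bass martingale, nonparametric estimation.

## 1 Introduction

The risk neutral density (RND) summarizes what option prices say about an asset at a future date. For European options, one maturity is enough to recover it, because the RND is the second derivative of the price in the strike (Breeden & Litzenberger (1978)). Carrasco & Tsafack (2022) use this linear relation to estimate the RND by functional regression. However, options on individual stocks and on many futures are American, and their prices are not linear in the RND. Carrasco and Tsafack leave this case open, together with the treatment of fat tails.

The literature has dealt with early exercise in two ways. The first is to bound its value. Melick & Thomas (1997) estimate a lognormal mixture from upper and lower bounds on American prices, and Cox & Hoeggerl (2016) study when American and European put prices are compatible. Such bounds leave a gap that does not shrink as more strikes are quoted.

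The second is to specify the dynamics and calibrate them. Tian (2011) attaches an implied binomial tree (Rubinstein (1994)) to a candidate distribution, subtracts the early exercise premia of the tree from the quotes, and repeats. Burkovska et al. (2018) study a related practice, known as de-Americanization, numerically. Achdou et al. (2004) calibrate a local volatility by least squares, and De Marco & Henry-Labordère (2017) use short-maturity expansions. The published exact recovery results that we know concern perpetual options (Alfonsi & Jourdain (2006), Ekström & Hobson (2011)). We know of no nonparametric identification result for a single finite maturity, and of no proof that iterated removal of the premium recovers the RND.

The contribution of this paper is to provide both in the model of Bass (1983). This model attaches a martingale to every terminal distribution, so it places no restriction on the RND. It reduces to Black and Scholes for a lognormal RND (see Backhoff-Veraguas et al. (2020) for its theory and Conze & Henry-Labordère (2021) for its use with European options). We also allow a known random clock, independent of the Brownian motion, which produces stochastic volatility and jumps.

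Our main result bounds the error in the early exercise premium by a small multiple of the error in European prices. The true distribution must satisfy a dispersion condition and a tail condition, and interest and dividends must be small relative to that dispersion. The competing distribution is arbitrary. Identification, stability, convergence of the iteration and a convergence rate for the RND all follow. For stocks without dividends and the standard clock, a separate argument gives identification at any interest rate, among distributions that satisfy the dispersion condition.

It is well known that the premium is small when rates are low, but this does not give our result. The premium depends on the distribution, which is two derivatives rougher than European prices, so a small premium could still hide small price differences. We show that its sensitivity is governed by the probability of early exercise given that the asset finishes at the strike. The proof uses two classical tools: the duality between call prices and integrated quantiles (Ogryczak & Ruszczyński (2002)) and the monotonicity of exercise regions (see Jacka & Lynn (1992)). The idea of the iteration is Tian's, although his tree differs from our model.

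Section 2 presents the model and the estimation method. Section 3 gives the identification results and the convergence rate. Section 4 concludes. The proofs are in the Appendix.

## 2 Estimation of the risk neutral density from American options

### 2.1 Option pricing formula

Fix a maturity $T$, an interest rate $r\ge0$ and a dividend yield $q\ge0$. Options on futures correspond to $q=r$. Write
$$a_t=e^{r(T-t)},\qquad b_t=e^{q(T-t)}.$$
Let $\mathcal P$ be the set of probability laws on $[0,\infty)$ whose mean is the forward price $F>0$. For $\nu\in\mathcal P$, let $C_\nu(K)=\int(x-K)^+\nu(dx)$ be the European call price. All option prices are compounded to date $T$. We measure distances by
$$\|\nu-\mu\|=\sup_{K\ge0}|C_\nu(K)-C_\mu(K)|.$$

Let $\gamma$ be the standard normal law, $\Phi$ its distribution function and $\bar\Phi=1-\Phi$. Let $g_\nu(z)$ be the left-continuous quantile of $\nu$ at level $\Phi(z)$.

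Consider a Brownian motion $B$ on $[0,1]$ and an independent clock $(\theta_t)_{t\le T}$. The clock is nondecreasing and right-continuous, with $\theta_0=0$ and $\theta_T=1$, and its law is known. At date $t$ the market has observed the clock up to $t$ and $B$ up to $\theta_t$. Denote this information by $\mathcal F_t$, and put $v_t=1-\theta_t$ and $Z=B_1$. The model attached to $\nu$ is
$$S_T=g_\nu(Z),\qquad X_t=E[S_T\mid\mathcal F_t],\qquad S_t=(b_t/a_t)X_t. \tag{1}$$
Then $S_T$ has law $\nu$ and $e^{-(r-q)t}S_t$ is a martingale. The *standard clock* $\theta_t=t/T$ gives the Bass model, which has no parameter other than $\nu$.

The American put and call prices are
$$\sup_{\tau\le T}E(a_\tau K-b_\tau X_\tau)^+\qquad\text{and}\qquad\sup_{\tau\le T}E(b_\tau X_\tau-a_\tau K)^+,$$
where $\tau$ ranges over stopping times. We denote by $A_\nu(K)$ the put price when $K\le F$ and the call price when $K>F$. Thus $A_\nu$ is the cross-section of out-of-the-money quotes.

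### 2.2 RND as the solution of a nonlinear equation

Let $e_\nu(K)$ be the early exercise premium of the option with price $A_\nu(K)$. By put-call parity for European options, the true law $\mu$ solves
$$C_\mu(K)=A_\mu(K)+(F-K)^+-e_\mu(K). \tag{2}$$

Set $\iota=1$ for a put and $\iota=-1$ for a call. Holding to maturity is at least as good as exercising out of the money. Subtracting the European payoff from the exercise value therefore gives
$$e_\nu(K)=\sup_{\tau\le T}E\Big[\big\{\iota(a_\tau-1)K-\iota(b_\tau-1)S_T-(\iota(S_T-K))^+\big\}1_{\{\tau<T\}}\Big]. \tag{3}$$
The first two terms are the interest and dividends gained or lost by exercising. The last term is the protection that the holder gives up.

Some knowledge of the dynamics is indispensable. Let $r=q>0$. If the clock stays at 0 until $T$, then $e_\mu=0$. If it jumps from 0 to 1 at a date $t_1\in(0,T)$, each out-of-the-money option is worth $a_{t_1}$ times its European price. Hence $\mu$ with the first clock and $a_{t_1}^{-1}\mu+(1-a_{t_1}^{-1})\delta_F$ with the second produce the same cross-section.

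### 2.3 The iterative method

We observe $Y_i=A_\mu(\kappa_i)+\varepsilon_i$ at strikes $\kappa_1,\dots,\kappa_n$. A candidate $\nu$ converts these into European call quotes
$$\tilde Y_i(\nu)=Y_i+(F-\kappa_i)^+-e_\nu(\kappa_i).$$
At the true law, $\tilde Y_i(\mu)=C_\mu(\kappa_i)+\varepsilon_i$.

Let $\mathcal S$ be any smoother for European options. It maps a vector of call quotes to a function on $[0,\infty)$ that tends to zero at infinity. The algorithm is as follows.

- Start from any $\nu_0\in\mathcal P$.
- For $j\ge0$, define $\nu_{j+1}$ by
$$C_{\nu_{j+1}}=\Pi\,\mathcal S\,\tilde Y(\nu_j), \tag{4}$$
where $\Pi$ is the correction described next.

### 2.4 Density correction

A smoothed curve $c$ need not be free of arbitrage. Let $\Pi c$ be the greatest convex minorant of
$$K\mapsto\max\{(F-K)^+,\min(c(K),F)\}.$$
This function is convex, lies between $(F-K)^+$ and $F$, and tends to zero. It is therefore the call price function of a law in $\mathcal P$. Moreover,
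$$\|\Pi c-C_\mu\|_\infty\le\|c-C_\mu\|_\infty. \tag{5}$$
Indeed, truncation does not increase the error, and $C_\mu$ minus the error is a convex minorant of the truncated curve.

## 3 Properties of the estimator

### 3.1 Identification and stability

We impose the following assumptions on the true law $\mu\in\mathcal P$ and on the clock.

**A1.** For some $\sigma\in(0,1]$, $g_\mu(z+x)\ge e^{\sigma x}g_\mu(z)$ for all $z\in\mathbb R$ and $x\ge0$.

**A2.** For some $M\ge2$, we have $1/M\le\mu([0,F])\le1-1/M$, and $C_\mu(2K)\le(1-1/M)\,C_\mu(K)$ for all $K\ge F$.

**A3.** For some constant $\varrho\ge0$, $\max(a_t,b_t)-1\le\varrho\,v_t$ for all $t\le T$, almost surely.

Assumption **A1** says that $\mu$ is at least as dispersed as a lognormal law with total volatility $\sigma$. It requires no smoothness, and it allows several modes, gaps in the support and an atom at zero. It holds whenever $\log S_T$ is the sum of an $N(0,\sigma^2)$ variable and an independent variable. To see this, let $H$ be the distribution function of such a sum. The function $I=\Phi'\circ\Phi^{-1}$ is concave, so Jensen's inequality gives $H'\le I(H)/\sigma$. Hence $\Phi^{-1}\circ H$ is $1/\sigma$-Lipschitz, which is A1.

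Assumption **A2** asks that call prices fall by a fixed fraction when the strike doubles. It allows Pareto tails of any index above one, so the variance may be infinite. Finite lognormal mixtures, including those simulated by Carrasco & Tsafack (2022), satisfy A1 and A2.

Assumption **A3** prevents uncertainty from being resolved long before maturity. For the standard clock it holds with $\varrho=e^{\max(r,q)T}-1$.

**Proposition 1.** *Assume A1–A3 with $\varrho\le\sigma$. There is a constant $c$, depending only on $M$, such that with $\rho=c\,(\varrho/\sigma)^{1/4}$,*
$$\sup_{K\ge0}|e_\nu(K)-e_\mu(K)|\le\rho\,\|\nu-\mu\|\qquad\text{for every }\nu\in\mathcal P. \tag{6}$$
*Consequently,*
$$(1-\rho)\|\nu-\mu\|\le\|A_\nu-A_\mu\|_\infty\le(1+\rho)\|\nu-\mu\|. \tag{7}$$
*If $\rho<1$, then $\mu$ is the only law in $\mathcal P$ with American cross-section $A_\mu$.*

**Remarks.**

- Nothing is assumed about the competing law $\nu$. It may be discrete, have arbitrary tails, or be far from $\mu$.
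- When $\rho<1$, (7) says that early exercise does not make the inverse problem more ill-posed than in the European case.
- With the standard clock and $\sigma=\sigma_0\sqrt T$, the ratio $\varrho/\sigma$ is about $\max(r,q)\sqrt T/\sigma_0$. For fixed $M$ and $\sigma_0$, the condition $\rho<1$ thus holds at low rates and at short maturities. We have not optimized the exponent or computed $c$.

### 3.2 Stocks without dividends

Without dividends, the interest rate need not be small. Calls are then never exercised early, but calls with strikes above the spot price reveal only the upper part of the RND. The next result shows that out-of-the-money American puts reveal the rest.

**Proposition 2.** *Let $q=0$, let $r\ge0$ be arbitrary, and take the standard clock. Let $0<K_0\le S_0$, and suppose that $\mu,\nu\in\mathcal P$ both satisfy A1. If their American put prices agree for $K\le K_0$ and their American call prices agree for $K\ge K_0$, then $\mu=\nu$.*

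### 3.3 Convergence rate

We compare (4) with the estimator that we could compute if the options were European and carried the same errors $\varepsilon_i$. Its error is
$$R_n=\|\mathcal S\tilde Y(\mu)-C_\mu\|_\infty.$$

**Proposition 3.** *Under the assumptions of Proposition 1, suppose that*
$$\|\mathcal Sy-\mathcal Sy'\|_\infty\le L\max_i|y_i-y_i'|\quad\text{for all }y,y',$$
*and that $L\rho<1$. Then, for every starting point and every $j$,*
$$\|\nu_j-\mu\|\le(L\rho)^jF+\frac{R_n}{1-L\rho}. \tag{8}$$
*If $A_\mu$ is observed without error at all strikes, $\mathcal S$ is the identity and $\rho<1$, then $\|\nu_j-\mu\|\le\rho^jF$.*

The bound (8) is deterministic, so the errors may be dependent or fat-tailed. They may also include the pricing error caused by a misspecified clock. The algorithm does not use $\sigma$ or $M$.

To obtain a rate for the density, we add two assumptions.

**A4.** The strikes are $\kappa_i=Fe^{i\Delta}$ for the integers $i$ with $|i\Delta|\le\ell=\log^2(1/\Delta)$, and $\Delta\to0$. The errors are independent, centered and uniformly sub-Gaussian.

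**A5.** The law $\mu$ has a density $f$ on $(0,\infty)$. As a function of $x=\log(K/F)\in\mathbb R$, $K^2f(K)$ has a finite Hölder norm of order $s>0$.

Take $h=(\Delta\log(1/\Delta))^{1/(2s+5)}$. At each grid point with $|i\Delta|\le\ell-1$, fit a polynomial in $x$ of degree $\lceil s\rceil+1$ by least squares to the converted quotes within distance $h$. Use call quotes when $i>0$ and the corresponding put quotes when $i\le0$.

The smoother $\mathcal S$ interpolates the fitted call prices linearly in $x$ and equals $(F-K)^+$ outside this range. Its constant $L$ is bounded by a number $L(s)$. Let $\hat p_i$ be the polynomial fitted to $\tilde Y(\nu_J)$, with $J\ge\ell$, and set
$$\hat f(\kappa_i)=\kappa_i^{-2}\big(\hat p_i''-\hat p_i'\big)(i\Delta).$$

**Corollary 1.** *Under A1–A5, with $\varrho\le\sigma$ and $L(s)\rho<1$,*
$$\|\nu_J-\mu\|=O_p\Big((\Delta\log(1/\Delta))^{\frac{s+2}{2s+5}}\Big),$$
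$$\max_{|i\Delta|\le\ell-1}\kappa_i^2\,|\hat f(\kappa_i)-f(\kappa_i)|=O_p\Big((\Delta\log(1/\Delta))^{\frac{s}{2s+5}}\Big).$$

These are the optimal uniform rates for a regression function of smoothness $s+2$ and its second derivative (Stone (1982)), which is the problem posed by European quotes. We do not prove a separate lower bound for American quotes.

## 4 Conclusion

In the Bass model with a known independent clock, one cross-section of American options carries the same information about the RND as a European cross-section, up to constants. This holds for dispersed distributions, including fat-tailed ones, when interest and dividends are small relative to the dispersion. A smoother for European options that is sufficiently stable in the uniform norm can then be applied to American options by iteration, and its error bound grows by a constant factor only.

Three questions remain open.

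1. **Size of the threshold.** We report no simulations and no numerical value of $c$. A sharp value would show which markets satisfy $\rho<1$.
2. **Large dividends.** We do not know whether identification can fail when $qT$ is large.
3. **Landweber-Fridman smoothing.** Proposition 3 applies to the estimator of Carrasco & Tsafack (2022) if the fitted price curve is stable in the uniform norm. We have not verified this property.

## Appendix: Proofs

Fix $\mu,\nu\in\mathcal P$ and a strike $K>0$. Write $g=g_\mu$, $\tilde g=g_\nu$, $\delta=\|\nu-\mu\|$, and
$$G=(\iota(g-K))^+,\qquad\tilde G=(\iota(\tilde g-K))^+.$$
Let $z_0=\Phi^{-1}(\mu([0,K]))$ and $\tilde z_0=\Phi^{-1}(\nu([0,K]))$. Thus $g(z)\le K$ exactly when $z\le z_0$, and likewise for $\tilde g$.

Put $N_vH(y)=\int H(y+\sqrt v\,x)\,\gamma(dx)$. Let $P^z$ be the conditional law given $Z=z$. Under $P^z$, $B_w$ equals $wz$ plus a Brownian bridge that is independent of the clock.

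Payoffs are right-continuous and uniformly integrable, so American prices are limits of prices with exercise restricted to finite grids containing $0$ and $T$. We work on such a grid. All our bounds are uniform in the grid. If $r=q=0$ there is no premium, so we exclude this case. Then A3 gives $v_t>0$ for $t<T$.

### A.1 Three lemmas

**Lemma 1.** *Let $I$ be an interval and $w:I\to[0,\bar w]$ a monotone function. Then*
$$\Big|\int_Iw(\tilde g-g)\,d\gamma\Big|\le2\bar w\delta,\qquad\Big|\int_Iw(\tilde G-G)\,d\gamma\Big|\le4\bar w\delta.$$
*For a put, the second integral is also bounded by $2\bar w\sup_{K'\ge K}|C_\nu(K')-C_\mu(K')|$.*

*Proof.* The upper level sets of $w$ are intervals, so it suffices to take $w=1$. Since $g$ is nondecreasing,
$$\int_z^\infty(g-K)^+d\gamma=\min_{x\ge0}\{C_\mu(K+x)+x\bar\Phi(z)\},$$
with the minimum at $x=(g(z)-K)^+$. The same holds for $\nu$. The two minima differ by at most $\sup_{K'\ge K}|C_\nu(K')-C_\mu(K')|$. Up to endpoints, an interval is the difference of two half-lines, which proves the last claim. Taking $K=0$ gives the first. For a call, use $(K-g)^+=(g-K)^+-g+K$. ∎

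For $u\in[0,1]$, define
$$g_u=(1-u)g+u\tilde g,\qquad G_u=(1-u)G+u\tilde G.$$
Note that $G_u$ interpolates the two protection payoffs and is not the payoff generated by $g_u$. It inherits a lower bound from each law. Set
$$\Psi(u)=\max_\tau E\Big[\big\{\iota(a_\tau-1)K-\iota(b_\tau-1)g_u(Z)-G_u(Z)\big\}1_{\{\tau<T\}}\Big].$$
By (3), $\Psi(0)$ and $\Psi(1)$ are the premia of $\mu$ and $\nu$ on the grid.

**Lemma 2.** *For each $u$ there is an optimal $\tau$ with the following properties.*

*(a) If $\tau=t<T$, then at $y=B_{\theta_t}$ and $v=v_t$,*
$$N_vG_u(y)\le(a_t-1)K\ \text{ for a put},\qquad N_vG_u(y)\le(b_t-1)N_vg_u(y)\ \text{ for a call}.$$

*(b) The functions $\pi_u(z)=P^z(\tau<T)$ and $\chi_u(z)=E^z[(b_\tau-1)1_{\{\tau<T\}}]$ are nonincreasing for a put and nondecreasing for a call.*

*(c) $\Psi$ is Lipschitz and, for almost every $u$,*
$$\Psi'(u)=-\iota\int\chi_u(\tilde g-g)\,d\gamma-\int\pi_u(\tilde G-G)\,d\gamma. \tag{9}$$

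*Proof.* Index the grid dates by $j=0,\dots,m$. Given the history of the clock and the current value $y$ of the Brownian motion, the gain from stopping at $j<m$ is
$$\Gamma_j=\iota(a_j-1)K-\iota(b_j-1)N_{v_j}g_u(y)-N_{v_j}G_u(y).$$
It is finite when $v_j<1$. When $v_j=1$, only $y=0$ occurs.

Let $U_j$ be the continuation value minus $\Gamma_j$. Backward induction gives $U_{m-1}=-\Gamma_{m-1}$ and
$$U_j=E_j[U_{j+1}^+]+\iota(a_{j+1}-a_j)K+\iota(b_j-b_{j+1})N_{v_j}g_u(y).$$
Here $E_j$ averages over the future of the clock and over a Gaussian increment of $y$. This operation preserves monotonicity in $y$, and $b_j\ge b_{j+1}$. Hence every $U_j$ is a nondecreasing function of $\iota y$.

It is optimal to stop at the first $j<m$ with $U_j\le0$, and at $T$ if there is none. The continuation value is nonnegative, so $\Gamma_j\ge0$ at early exercise. This gives (a).

Raising $z$ while keeping the bridge and the clock fixed raises the path of $B$. It therefore delays exercise of a put and advances exercise of a call. This gives (b).

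Finally, $\Psi$ is a maximum of affine functions of $u$ with bounded slopes. Where it is differentiable, its derivative is the slope of any optimal one. This gives (c). ∎

**Lemma 3.** *Let $\beta$ be a centered Brownian bridge on $[0,l]$, let $0<v_1\le l\le1$, and let $\bar z\ge0$. Suppose that $V_v\ge z-\bar zv+\beta_v$ for $0<v\le v_1$. Suppose also that $H\ge0$ and, for some $\zeta>0$, that $H(y)\ge\zeta K\min(y-z,1)$ for $y>z$. Then, for $w>0$,*
$$P\big(N_vH(V_v)\le wKv\ \text{ for some }v\in(0,v_1]\big)\le c(\bar z)\,(w/\zeta)^{1/2}v_1^{1/4}.$$

*Proof.* Since $H\ge\zeta K\sqrt v$ on $[z+\sqrt v,\infty)$,
$$N_vH(V_v)\ge\zeta K\sqrt v\;\bar\Phi\big(\bar z+1+|\beta_v|/\sqrt v\big).$$
There is $c_1=c_1(\bar z)>0$ such that $\bar\Phi(\bar z+1+x)\ge c_1e^{-2x^2/3}$ for all $x\ge0$.

Fix $\alpha\le v_1$ and let $\beta^*=\sup_{v\le\alpha}|\beta_v|$. If the event occurs at some $v\in(2\alpha/3,\alpha]$, then
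$$e^{-(\beta^*)^2/\alpha}\le\frac{w\sqrt\alpha}{c_1\zeta}.$$
By Anderson's (1955) inequality, $\beta^*$ is stochastically smaller than the same supremum for Brownian motion. The reflection principle then gives $P(\beta^*\ge x)\le2e^{-x^2/(2\alpha)}$. So the last display has probability at most $2(w\sqrt\alpha/(c_1\zeta))^{1/2}$. Sum over $\alpha=(2/3)^jv_1$, $j\ge0$. ∎

Under $P^z$ with $z\le\bar z$, the lemma applies to $V_v=B_{1-v}$ with $l=1$. It covers all $v$ at once, and hence every path of the clock. By reflection, it also applies when $z\ge-\bar z$ and $H(y)\ge\zeta K\min(z-y,1)$ for $y<z$.

### A.2 Proof of Proposition 1

Below, $c$ denotes constants that depend only on $M$. We may assume $\delta>0$. Put
$$\omega=\varrho/\sigma\le1,\qquad\bar z=\Phi^{-1}(1-1/M),\qquad d(z)=\min(|z-z_0|,1).$$
By A2, $z_0\le\bar z$ for a put and $z_0\ge-\bar z$ for a call.

By A1, $z_0$ is finite, $g(z)\ge Ke^{\sigma(z-z_0)}$ for $z>z_0$, and $g(z)\le Ke^{\sigma(z-z_0)}$ for $z\le z_0$. Since $\sigma\le1$, it follows that
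$$|g(z)-K|\ge\tfrac12\sigma K\,d(z)\qquad\text{for all }z. \tag{10}$$

We have $0\le\chi_u\le\varrho$, so by Lemma 1 the first integral in (9) is at most $2\varrho\delta$ in absolute value. We will show that
$$\Big|\int\pi_u(\tilde G-G)\,d\gamma\Big|\le\frac{c\,\omega^{1/4}\delta}{\sqrt{u(1-u)}}. \tag{11}$$
Integrating (9) over $u$ and refining the grid then proves (6), and (7) follows from (2). Lemma 1 gives (11) at once when $\omega>1/16$, so assume $\omega\le1/16$.

*Step 1: the set where only the competitor is out of the money.* Let
$$W=\{z:\ G(z)=0<\tilde G(z)\}.$$
This is an interval, possibly empty, adjacent to $z_0$. On $W$, the values $g$ and $\tilde g$ lie on opposite sides of $K$, and $\tilde g-g$ has constant sign. By (10) and Lemma 1,
$$\int_W\big(\tilde G+\tfrac12\sigma Kd\big)\,d\gamma\le\int_W|\tilde g-g|\,d\gamma\le2\delta. \tag{12}$$

Take $z\in W$ and $y$ with $\iota(y-z)>0$. Then $\tilde G(y)\ge\tilde G(z)$, and (10) gives $G(y)\ge\frac12\sigma K\min\{(\iota(y-z_0))^+,1\}$. Therefore
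$$G_u(y)\ge\zeta(z)K\min(|y-z|,1),\qquad\zeta(z)=u(1-u)\min\Big\{\frac\sigma2,\frac{\tilde G(z)}{Kd(z)}\Big\}. \tag{13}$$
If instead $\iota(z-z_0)\ge0$, the first inequality in (13) holds with $\zeta=u(1-u)\sigma/2$, by (10) alone.

The inequality $\sqrt{xy}\le x+y$ gives, on $W$,
$$\tilde G\,\zeta^{-1/2}\le\frac{c\,(\tilde G+\sigma Kd)}{\sqrt{\sigma u(1-u)}}.$$
Combined with (12), this yields
$$\int_W\tilde G\,\zeta^{-1/2}d\gamma\le\frac{c\,\delta}{\sqrt{\sigma u(1-u)}}. \tag{14}$$

*Step 2: puts.* By Lemma 2(a) and A3, early exercise requires $N_vG_u\le\varrho Kv$ at the current state. Lemma 3 and Step 1 give
$$\pi_u(z)\le c\,(\varrho/\zeta(z))^{1/2}\quad\text{for }z\in W,\qquad\pi_u(z_0)\le c\Big(\frac{\omega}{u(1-u)}\Big)^{1/2}.$$
On $(z_0,\infty)$, Lemma 1 bounds the integral in (11) by $4\delta\pi_u(z_0)$. On $(-\infty,z_0]$, the integrand vanishes outside $W$ and equals $\pi_u\tilde G$ on $W$, so (14) applies. This proves (11), even with $\omega^{1/2}$ in place of $\omega^{1/4}$.

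*Step 3: calls.* The gain from exercise is now proportional to the price, which is unbounded. Put $\eta=\omega^{1/4}\le1/2$ and define $z_1$ by
$$K\bar\Phi(z_1)=\eta\delta.$$
Since $\delta\le F<K$, we have $z_1\ge0$. Both $G$ and $\tilde G$ take values in $[0,K]$, so the region $z>z_1$ contributes at most $\eta\delta$ to (11).

Let $\mathcal B$ be the event that $E[g_u(Z)\mid\mathcal F_t]>(1+\eta^{-2})K$ at some grid date. Doob's inequality for the martingale $E[(g_u(Z)-K)^+\mid\mathcal F_t]$ gives
$$P(\mathcal B)\le\eta^2\,\frac{C_\mu(K)+\delta}{K}.$$
The probability $P^z(\mathcal B)$ is nondecreasing in $z$, so $P^z(\mathcal B)\le P(\mathcal B)/\bar\Phi(z)$.

If $z\le\max(z_0,\tilde z_0)$, one of the two laws gives mass at most $\bar\Phi(z)$ to $(K,\infty)$. Hence $C_\mu(K)-C_\mu(2K)\le K\bar\Phi(z)+2\delta$, and A2 gives
$$C_\mu(K)\le M\big(K\bar\Phi(z)+2\delta\big).$$
If also $z\le z_1$, then $\delta\le K\bar\Phi(z)/\eta$, and we obtain
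$$P^z(\mathcal B)\le(3M+1)\eta.$$

Outside $\mathcal B$, Lemma 2(a) and A3 show that early exercise requires $N_vG_u\le2\eta^{-2}\varrho Kv$. Let $z_2=\min(z_0,z_1)$, so that $z_2\ge-\bar z$. The reflected form of Lemma 3 and Step 1 give
$$\pi_u(z)\le c\eta+c\,\eta^{-1}(\varrho/\zeta(z))^{1/2}\quad\text{for }z\in W,\ z\le z_1,$$
$$\pi_u(z_2)\le c\eta+c\,\eta^{-1}\Big(\frac{\omega}{u(1-u)}\Big)^{1/2}.$$
On $(-\infty,z_2]$, Lemma 1 bounds the integral in (11) by $4\delta\pi_u(z_2)$. On $(z_2,z_1]$, the integrand vanishes outside $W$, and (12) and (14) apply. Since $\eta^{-1}\omega^{1/2}=\eta$, this proves (11). ∎

### A.3 Proof of Proposition 2

We may take $r>0$ and a common $\sigma$ for the two laws. Put $\varrho=e^{rT}-1$ and $D=C_\nu-C_\mu$. By (3), calls carry no premium, so $D=0$ on $[K_0,\infty)$.

Suppose that $D\not\equiv0$, and let $K_*=\sup\{K:D(K)\ne0\}$, which lies in $(0,K_0]$. By continuity, there is a sequence of strikes $K\uparrow K_*$ along which
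$$|D(K)|=\sup_{K'\ge K}|D(K')|>0.$$
We consider puts with these strikes.

The two laws agree on $(K_*,\infty)$. Hence $g=\tilde g$ above $z_*=\Phi^{-1}(\mu([0,K_*]))$, and $\tilde G-G$ vanishes outside $(z_-,z_*]$, where $z_-=\min(z_0,\tilde z_0)$. Assumption A1 excludes atoms in $(0,\infty)$, so $z_-\to z_*$.

Here $\chi_u=0$ and $\int(\tilde G-G)\,d\gamma=D(K)$. By (9), the difference between the two put prices on the grid is
$$\int_0^1\Big[(1-\pi_u(z_*))D(K)-\int\big(\pi_u-\pi_u(z_*)\big)(\tilde G-G)\,d\gamma\Big]du.$$
By the last claim of Lemma 1, its absolute value is at least
$$|D(K)|\int_0^1\Big[1-\pi_u(z_*)-2\big(\pi_u(z_-)-\pi_u(z_*)\big)\Big]du. \tag{15}$$

*The term $\pi_u(z_-)-\pi_u(z_*)$ is negligible.* By A1, $G_u(y)\ge u(1-u)\sigma K(y-z_-)^+$. Lemma 3 therefore bounds the $P^{z_-}$-probability of early exercise when $v\le v_1$. Exercise when $v>v_1$ depends only on $B$ up to time $1-v_1$. The laws of this path under $P^{z_-}$ and $P^{z_*}$ differ only through their Gaussian endpoints, and so by at most $(z_*-z_-)/\sqrt{v_1}$ in total variation. Thus
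$$\pi_u(z_-)-\pi_u(z_*)\le c(|z_*|)\Big(\frac{\varrho}{\sigma u(1-u)}\Big)^{1/2}v_1^{1/4}+\frac{z_*-z_-}{\sqrt{v_1}}.$$
Take $v_1=z_*-z_-$. The integral of the right side over $u$ then tends to zero as $K\uparrow K_*$, uniformly in the grid.

*The term $1-\pi_u(z_*)$ is bounded below.* Let $G_*=(g-K_*)^+=(\tilde g-K_*)^+$. Since $G_u\ge G_*$ and $K\le K_*$, early exercise can occur only in
$$\mathcal R=\{(v,y):\ 0<v\le1,\ N_vG_*(y)\le K_*(e^{rTv}-1)\}.$$
This set does not depend on $K$, on $u$ or on the grid.

Because $\mu([0,K_*))>0$ and $K_*\le S_0$,
$$N_1G_*(0)=C_\mu(K_*)>F-K_*\ge K_*(e^{rT}-1).$$
By Fatou's lemma and monotonicity in $y$, there is $\xi\in(0,1/2)$ such that $\mathcal R$ avoids $\{v\ge1-\xi,\ y\ge-\xi\}$. Since $G_*(y)\ge\sigma K_*(y-z_*)^+$, it also avoids $\{y>z_*+\varrho/\sigma\}$.

Fix $v_1<1/2$. With positive $P^{z_*}$-probability, $B$ stays above $-\xi$ on $[0,\xi]$ and above $z_*+\varrho/\sigma$ on $[\xi,1-v_1]$. Given such a path, the remaining part is at least $z_*$ plus a centered bridge of length $v_1$. By Lemma 3, it enters $\mathcal R$ with probability at most $1/2$ if $v_1$ is small enough. Hence $1-\pi_u(z_*)\ge p_0$, where $p_0>0$ does not depend on $K$, $u$ or the grid.

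For $K$ close to $K_*$, (15) is therefore at least $p_0|D(K)|/2$ on every grid. The American put prices at $K$ then differ, which is a contradiction. ∎

### A.4 Proofs of Proposition 3 and Corollary 1

*Proof of Proposition 3.* By (6),
$$\max_i|\tilde Y_i(\nu_j)-\tilde Y_i(\mu)|\le\rho\|\nu_j-\mu\|.$$
Together with (5), this gives
$$\|\nu_{j+1}-\mu\|\le R_n+L\rho\|\nu_j-\mu\|.$$
Iterating, and using $\|\nu_0-\mu\|\le F$, proves (8).

In the noiseless case, the same argument applies with $L=1$ and $R_n=0$. The converted curve tends to zero, as the correction $\Pi$ requires, because $0\le e_\nu(K)\le A_\nu(K)\le b_0C_\nu(K/b_0)$ for every $\nu\in\mathcal P$ and $K>F$. ∎

*Proof of Corollary 1.* Since $h/\Delta\to\infty$, the rescaled Gram matrix of the local fit converges to a positive definite matrix. For $k=0,1,2$, the estimate of the $k$-th derivative is therefore a weighted sum of $O(h/\Delta)$ quotes with weights $O(\Delta h^{-k-1})$. The constants depend only on $s$, and the fit reproduces polynomials of degree $\lceil s\rceil+1$ (see Tsybakov (2009), Section 1.6). The case $k=0$ gives $L\le L(s)$.

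Let $p(x)$ be the true European put price for $x\le1$, or the true European call price for $x\ge-1$. In both cases $p$ and $p'$ are bounded and $p''-p'=K^2f(K)$. By A5, $p$ has a finite Hölder norm of order $s+2$.

Apply the fit to $\tilde Y(\mu)$. The bias of the $k$-th derivative is $O(h^{s+2-k})$. By a union bound over the $O(\ell/\Delta)$ strikes, its largest stochastic error is
$$O_p\Big(h^{-k}\sqrt{\Delta\log(1/\Delta)/h}\Big)=O_p(h^{s+2-k}).$$
Interpolation adds $O(\Delta)$ to the error in prices. Outside the fitted range, put prices are at most $K$, and call prices decay like a power of $K$ by A2, so the error there is $o(\Delta)$. Hence $R_n=O_p(h^{s+2})$. Since $(L\rho)^J=o(\Delta)$, Proposition 3 gives the first claim.

Replacing $\tilde Y(\mu)$ by $\tilde Y(\nu_J)$ changes each quote by at most $\rho\|\nu_J-\mu\|$. It therefore changes the fitted first and second derivatives by $O_p(h^{-2}h^{s+2})=O_p(h^s)$, uniformly over the strikes. This gives the second claim. ∎
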